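\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\D}{\mathrm D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}

\title{Global convergence of a restricted memory bundle method\\ for continuous functions on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomized restricted memory bundle method with quasi-Newton scaling is presented for minimizing a function that is only assumed to be continuous on a Riemannian manifold. Almost surely, no cluster point has a Lipschitz descent vector field in its neighborhood. For locally Lipschitz functions this is exactly Clarke stationarity. The conclusion of the convergence theorem of Tang, Xing, Huang and Jian is thus obtained without semismoothness, without their geometric assumptions, and with limited-memory operators. The result also covers non-Lipschitz objectives such as $\ell_p$ penalties with $0<p<1$, for which the usual bundle and Goldstein criteria can accept nonstationary points. For $\alpha$-H\"older objectives, descent fields of H\"older exponent $\beta$ can be excluded with polynomially many oracle calls if $\alpha+\beta>1$, whereas every algorithm needs exponentially many calls if $\alpha+\beta\le1$. For $\alpha=\beta=1$, the method attains a criterion strictly stronger than $(\delta,\varepsilon)$-Goldstein stationarity at the same dimension-free cost $O(\delta^{-1}\varepsilon^{-3})$.
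\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\[
\min f(x),\quad {\rm s.t.}\quad x\in\M,
\]
where $\M$ is a Riemannian manifold of dimension $n$ and $f:\M\to\R$ is continuous. We do not assume that $f$ is locally Lipschitz. That assumption excludes, for instance, the sparsity penalties $\sum_i|c_i(x)|^p$ with $0<p<1$ and the spectral abscissa of a nonsymmetric matrix.

For locally Lipschitz $f$, convergence to Clarke stationary points is known, under additional hypotheses, for Riemannian gradient sampling \cite{HU} and proximal bundle methods \cite{HNP}. Tang, Xing, Huang and Jian \cite{TXHJ} carried the quasi-Newton bundle methods of \cite{VL,HMM} over to manifolds. Their method combines only three subgradients, and all its cluster points are stationary. Their proof requires a semismooth objective, a complete manifold with positive injectivity radius, an isometric vector transport satisfying a locking condition, and a bounded sublevel set. They leave open the design of a convergent limited-memory version.

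Nonasymptotic results are also available in the Lipschitz case. A $(\delta,\varepsilon)$-Goldstein stationary point is one for which some convex combination of subgradients taken within distance $\delta$ has norm at most $\varepsilon$. Such a point can be found with $O(\delta^{-1}\varepsilon^{-3})$ oracle calls, both in $\R^n$ \cite{ZLJSJ,DDLPY,CMO} and on manifolds \cite{SSS}. Kornowski \cite{K1} proved a matching lower bound for zero-respecting algorithms. Rates for a Riemannian bundle method in the geodesically convex case are given in \cite{DGM}.

Much less is known without Lipschitz continuity. Burke and Lin \cite{BL} analyzed gradient sampling for directionally Lipschitz functions on $\R^n$, a class that does not contain the $\ell_p$ penalties. The Riemannian methods of \cite{ZCM,WC} handle such penalties, but use a smoothing function built from the formula for $f$. Mollification \cite{ENW} needs no such structure. However, its stationarity condition refers to the mollifier, and to our knowledge it has been compared, for general continuous $f$, only with descent along constant directions. This comparison can be uninformative: along a curved non-Lipschitz valley, every point may be Goldstein stationary at every radius even though the valley slopes downhill (Example~\ref{ex}).

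We therefore test stationarity against vector fields instead of directions, and let the null steps follow a curved path. The contributions are the following.

\begin{itemize}
\item For every continuous $f$ on every Riemannian manifold, almost surely no cluster point of our method admits a Lipschitz descent field (Theorem~\ref{thm:main}). This gives Clarke stationarity wherever $f$ is Lipschitz or directionally Lipschitz, and Fr\'echet stationarity for $\ell_p$-penalized smooth problems under a constant rank condition. None of the hypotheses of \cite{TXHJ} listed above is needed, and limited-memory operators are allowed. For continuous subanalytic $f$, only finitely many limiting values are possible (Theorem~\ref{thm:sard}).

\item If $f$ is $\alpha$-H\"older, descent fields of every H\"older exponent $\beta>1-\alpha$ are excluded as well, at polynomial cost. For Lipschitz functions and Lipschitz fields the cost is $O(\delta^{-1}\varepsilon^{-3})$, independently of $n$, although the criterion is strictly stronger than Goldstein's (Theorem~\ref{thm:upper}).

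\item The threshold is exact: for $\beta\le1-\alpha$, every randomized algorithm needs a number of calls exponential in $n$ (Theorem~\ref{thm:lower}).
\end{itemize}

Several ingredients are borrowed. The null step recursion is a variable metric form of the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona \cite{CMO}, on which \cite{SSS} is also based. We analyze it with Zinkevich's bound for moving comparators \cite{Z}; that projected online gradient steps tolerate heavy tails was observed in \cite{Liu}. Lemma~\ref{lem:comm} is a commutator estimate of Friedrichs type \cite{F,DL}, proved with Young's summation argument \cite{Y} and the inf-convolution technique of nonsmooth control theory \cite{CLSW}. What we add is the use of a descent field, evaluated along the trial path, as the comparator, and the convergence and complexity theory that follows.

Section~\ref{s2} introduces the stationarity concept and Section~\ref{s3} the method. Section~\ref{s4} proves global convergence, Section~\ref{s5} contains the complexity bounds, and Section~\ref{s6} concludes.

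\section{Preliminaries}\label{s2}

\subsection{Outline of the quasi-Newton bundle methods}

A quasi-Newton bundle method \cite{VL,TXHJ} keeps a stability center $x$, an aggregate subgradient $\tilde g$ and a positive-definite operator $\cH$. It searches from $x$ along $-\cH\tilde g$. A serious step moves the center, and a null step mixes a new subgradient into $\tilde g$. The center is regarded as nearly stationary when $\tilde g$ is small and is built from nearby points with small linearization errors.

Without Lipschitz continuity this test is unreliable. That convex hulls of nearby gradients can exceed the Clarke subdifferential was already noted in \cite{BLO}.

\begin{example}\label{ex}
Let $f(u,v)=u+|v-u^2|^p$ with $0<p<1$, and let $x=(u_0,u_0^2)$. At $y=(u,u^2+e)$ with $e\ne0$, put $t=p|e|^{p-1}\operatorname{sign}e$. Then
\[
\nabla f(y)=(1-2ut,\,t),\qquad f(x)-f(y)-\ip{\nabla f(y)}{x-y}=(p-1)|e|^p-t(u-u_0)^2 .
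\]
For $s>0$ take the two points with $u=u_0\pm s$ and $t=\pm1/(2s)$. Their gradients add up to zero. As $s\downarrow0$, both points tend to $x$ and both linearization errors tend to zero. Hence every point of the parabola passes the test at every tolerance. Yet $f$ decreases at unit rate along the smooth field $-(1,2u)$. In the coordinates $(u,v-u^2)$ no point passes the test with a small tolerance, so the test also depends on the chart.
\end{example}

\subsection{Notation and basic results on stationarity}

The manifold $\M$ is smooth and second countable, and need not be complete. We fix a retraction, that is, a smooth map $R:T\M\to\M$ with $R_x(0_x)=x$ and $\D R_x(0_x)={\rm id}$, and write $\hat f_x=f\circ R_x$. Open balls are denoted by $B(\cdot,\cdot)$. For a positive-definite $\cH$, put $\ip{u}{v}_{\cH}=\ip{u}{\cH v}$, with norm $\|\cdot\|_{\cH}$.

The Fr\'echet subdifferential $\hat\partial f(x)$ consists of all $g\in T_x\M$ with $\hat f_x(\eta)\ge f(x)+\ip g\eta+o(\|\eta\|)$. In a chart, the limiting normals to the epigraph at $(x,f(x))$ are the limits of vectors $t_j(g_j,-1)$ with $t_j\ge0$, $g_j\in\hat\partial f(y_j)$ and $y_j\to x$ \cite[Def.~8.3, Thm.~8.9]{RW}. Let $\mathcal N(x)$ be their closed convex hull. The Clarke subdifferential is $\partial f(x)=\{g:(g,-1)\in\mathcal N(x)\}$. The function $f$ is directionally Lipschitz at $x$ exactly when the polar cone $\mathcal N(x)^\circ$ has nonempty interior \cite{Ro}. This holds if $f$ is Lipschitz near $x$.

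\begin{definition}\label{def:stat}
A vector field $X$ on an open set $U$ is a \emph{descent field of rate $a>0$} for $f$ if
\[
\ip{g}{X(y)}\le-a\qquad\text{for all } y\in U\text{ and } g\in\hat\partial f(y).
\]
For $\beta\in(0,1]$, a point $x$ is \emph{stationary of order $\beta$} if no neighborhood of $x$ carries a descent field that is $\beta$-H\"older in a chart.
\end{definition}

The inequality is the usual infinitesimal decrease condition of control theory \cite{CLSW}. The definition does not depend on the chart, the metric or the retraction. It becomes stronger as $\beta$ decreases. The next lemma relates it to familiar conditions.

\begin{lemma}\label{lem:stat}
Let $f$ be continuous and $x\in\M$.
\begin{itemize}
\item[(i)] If $0_x\in\partial f(x)$, then $x$ is stationary of every order.
\item[(ii)] If $x$ is stationary of order $1$ and $f$ is directionally Lipschitz at $x$, then $0_x\in\partial f(x)$.
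\item[(iii)] Let $f=f_0+\psi\circ c$ near $x$, where $f_0$ is Lipschitz, $c$ is a smooth map of constant rank into $\R^m$, and $\psi$ is continuous. If $x$ is stationary of order $1$, then $\partial f_0(x)$ meets the range of $\D c(x)^*$. If moreover $f_0$ is $C^1$ and $(\psi(z)-\psi(c(x)))/\|z-c(x)\|\to+\infty$ as $z\to c(x)$, then $0_x\in\hat\partial f(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
We work in a chart.

(i) If $X$ is a continuous descent field of rate $a$, then $(X(y),-a)$ has nonpositive inner product with $(g,-1)$ for all $g\in\hat\partial f(y)$. Passing to limits gives $(X(x),-a)\in\mathcal N(x)^\circ$. Hence $(0,-1)\notin\mathcal N(x)$.

(ii) Suppose $(0,-1)\notin\mathcal N(x)$. By separation, $\mathcal N(x)^\circ$ contains a vector $(d,-a)$ with $a>0$, and we may take it in the interior. We claim that the constant field $d$ is a descent field of rate $a$ near $x$. Otherwise there are $y_j\to x$ and $g_j\in\hat\partial f(y_j)$ with $\ip{g_j}d+a>0$. A cluster point of $(g_j,-1)/\|(g_j,-1)\|$ is then a unit vector in $\mathcal N(x)$ having nonnegative inner product with an interior point of the polar cone, which is impossible.

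(iii) By the rank theorem, there are coordinates $(u,v)$ centered at $x$ in which $c$ depends only on $v$ and is an immersion in $v$. The range of $\D c(x)^*$ consists of the vectors with zero $u$-component. If $\partial f_0(x)$ misses it, separation and upper semicontinuity give $d$ and $a>0$ with $\ip{g}{(d,0)}\le-a$ for all $g\in\partial f_0(y)$ and all $y$ near $x$. Then $f(y+t(d,0))\le f(y)-at$ for small $t>0$, so $(d,0)$ is a descent field. This proves the first claim. Under the additional hypotheses, $f_0(u,v)-f_0(0)\ge-C\|v\|+o(\|(u,v)\|)$ for some $C$, while $\psi\circ c$ increases by at least $C\|v\|$ near $x$. Thus $0\in\hat\partial f(x)$.
\end{proof}

For a penalty $\sum_i|c_i|^p$ with $0<p<1$, apply (iii) with $c$ formed by the components that vanish at $x$, and put the other terms into $f_0$. For example, consider $\|Qx\|_p^p$ on the unit sphere, the $\ell_p$ version of the sparse vector problem tested in \cite{TXHJ}. Here the rank condition always holds, because $x$ and the tangent space at any nearby point span the ambient space.

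Finally, on an $n$-dimensional Euclidean space let $\kappa$ be the probability density proportional to $(1-\|z\|^2)_+^2$. Put $\kappa_\sigma=\sigma^{-n}\kappa(\cdot/\sigma)$ and $\varphi^\sigma=\varphi*\kappa_\sigma$, for scalar or vector-valued $\varphi$. The gradient of $\kappa$ is Lipschitz. If $z$ has density $\kappa$, then $\|z\|^2$ has the beta distribution with parameters $n/2$ and $3$. Therefore
\begin{equation}\label{fisher}
\int_{\|z\|<1}\frac{\|\nabla\kappa\|^2}{\kappa}=\E\frac{16\|z\|^2}{(1-\|z\|^2)^2}=2n(n+4)\le(4n)^2,
\qquad\int\|\nabla\kappa_\sigma\|\le\frac{4n}{\sigma}.
\end{equation}

\section{Restricted memory bundle method for continuous functions}\label{s3}

\subsection{Algorithm description}

Given a center $x$, a vector $\xi\in T_x\M$ and a radius $\sigma>0$, we draw $z\in T_x\M$ with density $\kappa$. If an oracle supplies subgradients $g(y)\in T_y\M$, we set
\begin{equation}\label{S}
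\hat g=\D R_x(\xi+\sigma z)^*\,g\big(R_x(\xi+\sigma z)\big).
\end{equation}
A continuous function may be nowhere differentiable, so we also allow
\begin{equation}\label{V}
\hat g=\frac{\hat f_x(\xi+\sigma z)-\hat f_x(\xi)}{\sigma}\cdot\frac{4z}{1-\|z\|^2}.
\end{equation}

\begin{assumption}\label{A1}
The function $f$ is continuous. If rule \eqref{S} is used, then in addition $f\in W^{1,q}_{\rm loc}(\M)$ for some $q>1$, and $g$ is a Borel vector field equal almost everywhere to the weak gradient of $f$.
\end{assumption}

Rule \eqref{V} thus requires continuity only. Rule \eqref{S} applies to every locally Lipschitz function whose oracle returns the gradient almost everywhere. It also applies to $\sum_i|c_i|^p$ when zero is a regular value of each smooth $c_i$. The exponent $q$ need not be known.

Both rules satisfy
\begin{equation}\label{unbiased}
\E\hat g=\nabla\hat f_x^\sigma(\xi).
\end{equation}
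For \eqref{V} this follows from $-\nabla\kappa(z)=4z\kappa(z)/(1-\|z\|^2)$ and $\int\nabla\kappa=0$. For \eqref{S} it follows from the chain rule for weak gradients, provided that $R_x$ is a local diffeomorphism near the closure of $B(\xi,\sigma)$. We use it only in that situation.

\begin{algorithm}[ht]
\caption{Restricted memory bundle method with a curved trial path}\label{alg}
\begin{algorithmic}[1]
\Require $x_1\in\M$; path length $r>0$; $\rho\in(0,1]$; integer $\Gamma\ge0$; radii $\sigma_k>0$, weights $\lambda_k>0$ and integers $N_k\ge1$.
\For{$k=1,2,\dots$} \Comment{\emph{Cycle $k$, carried out in $T_{x_k}\M$}}
\State Set $h=r/N_k$, $\eta_0=\tilde g_0=0$ and $t_0=0$. Choose a self-adjoint $\cH_0$ with spectrum in $[\rho,1]$.
\For{$i=0,\dots,N_k-1$} \Comment{\emph{Null steps}}
\State Set $d_i=-t_i\cH_i\tilde g_i$ and $\eta_{i+1}=\eta_i+hd_i$. Evaluate $\hat f_{x_k}(\eta_{i+1})$.
\State Draw $\xi_i$ uniformly from $[\eta_i,\eta_{i+1}]$. Compute $\hat g_i$ by \eqref{S} or \eqref{V} at $(x_k,\xi_i,\sigma_k)$.
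\State Set $\tilde g_{i+1}=(t_i\tilde g_i+\lambda_k\hat g_i)/(t_i+\lambda_k)$. \Comment{\emph{Aggregation}}
\State Choose a self-adjoint $\cH_{i+1}$ with spectrum in $[\rho,1]$, making at most $\Gamma$ changes per cycle.
\State Set $t_{i+1}=\min\{t_i+\lambda_k,\ 1/\|\tilde g_{i+1}\|_{\cH_{i+1}}\}$, where $1/0=\infty$. \Comment{\emph{Scaling}}
\EndFor
\State Set $x_{k+1}=R_{x_k}(\eta_j)$, where $j$ is the first index in $\{0,\dots,N_k\}$ minimizing $\hat f_{x_k}(\eta_j)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
We comment on Algorithm~\ref{alg}.
\begin{itemize}
\item[(a)] One of the rules \eqref{S} and \eqref{V} is fixed for the whole run, and every draw uses fresh randomness. The last line of a cycle is a serious step if $j>0$. In all cases $f(x_{k+1})\le f(x_k)$.
\item[(b)] The aggregate is a convex combination of the vectors sampled in the current cycle. Unlike in \cite{TXHJ}, its weights are given in closed form and there is no line search. Each trial point advances from the previous one, which lets the path bend. Apart from the operator, a fixed number of vectors is stored.
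\item[(c)] The operators may be arbitrary measurable functions of the history. In particular, one may take a limited-memory BFGS or SR1 operator, as in \cite[Sec.~5]{TXHJ}, and clip its eigenvalues to $[\rho,1]$. The result is still a multiple of the identity plus a term of low rank.
\end{itemize}
\end{remark}

\subsection{Descent produced by one cycle}

The following lemma shows that the trial path competes with every Lipschitz field, although the algorithm knows no such field. We drop the index $k$ and condition on the history before the cycle.

\begin{lemma}\label{lem:cycle}
Let $F=\hat f_x^\sigma$, let $1\le m\le N$, and put $\ell=mh$. Suppose that for all $\|\xi\|\le\ell$, relation \eqref{unbiased} holds,
\[
\E\min\{2\|\hat g\|,\lambda\|\hat g\|^2\}\le\Psi\qquad\text{and}\qquad|F(\xi)-\hat f_x(\xi)|\le\omega.
\]
Let $X$ be a $\Lambda$-Lipschitz field on this ball with $\|X\|\le1$ and $\ip{\nabla F}X\le-a$. Then
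\begin{equation}\label{descent}
\E\big[f(x)-\hat f_x(\eta_m)\big]\ge\ell(\sqrt\rho\,a-\Psi)-\frac{h(1+4\Gamma+4\Lambda\ell)}{2\lambda}-2\omega .
\end{equation}
\end{lemma}

\begin{proof}
Put $u_i=t_i\tilde g_i$. The scaling step gives $\|d_i\|\le\|u_i\|_{\cH_i}\le1$. Hence $\xi_0,\dots,\xi_{m-1}$ lie in order on a polygon of length at most $\ell$ that starts at $0_x$. For $i<m$ put $v_i=-\sqrt\rho\,\cH_i^{-1}X(\xi_i)$. Then $\|v_i\|_{\cH_i}\le1$ and
\[
\ip{\hat g_i}{d_i-\sqrt\rho X(\xi_i)}=\ip{\hat g_i}{v_i-u_i}_{\cH_i}.
\]
Let $u_i'$ be the projection of $u_i+\lambda\hat g_i$ onto the unit ball, both taken in the norm $\|\cdot\|_{\cH_i}$. The projection inequality yields
\[
2\lambda\ip{\hat g_i}{v_i-u_i'}_{\cH_i}\le\|v_i-u_i\|_{\cH_i}^2-\|v_i-u_i'\|_{\cH_i}^2 .
\]
Also $\|u_i'-u_i\|_{\cH_i}\le\min\{2,\lambda\|\hat g_i\|\}$. Consequently,
\[
\ip{\hat g_i}{d_i-\sqrt\rho X(\xi_i)}\le\frac{\|v_i-u_i\|_{\cH_i}^2-\|v_i-u_i'\|_{\cH_i}^2}{2\lambda}+\min\{2\|\hat g_i\|,\lambda\|\hat g_i\|^2\}.
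\]
If $\cH_{i+1}=\cH_i$, then $u_{i+1}=u_i'$, and so
\[
\|v_{i+1}-u_{i+1}\|_{\cH_{i+1}}^2-\|v_i-u_i'\|_{\cH_i}^2\le4\|v_{i+1}-v_i\|_{\cH_i}\le4\Lambda\|\xi_{i+1}-\xi_i\|.
\]
At each of the at most $\Gamma$ other indices, the left side is at most $4$. Since $u_0=0$, summation gives
\begin{equation}\label{regret}
\sum_{i<m}\ip{\hat g_i}{d_i-\sqrt\rho X(\xi_i)}\le\frac{1+4\Gamma+4\Lambda\ell}{2\lambda}+\sum_{i<m}\min\{2\|\hat g_i\|,\lambda\|\hat g_i\|^2\}.
\end{equation}

Given the past and $\xi_i$, the mean of $\hat g_i$ is $\nabla F(\xi_i)$. Thus $\E\ip{\hat g_i}{X(\xi_i)}\le-a$. Because $\xi_i$ is uniform on its segment, we also have $h\,\E\ip{\hat g_i}{d_i}=\E[F(\eta_{i+1})-F(\eta_i)]$. Multiply \eqref{regret} by $h$, take expectations, and replace $F$ by $\hat f_x$ at $0_x$ and $\eta_m$. This gives \eqref{descent}.
\end{proof}

\section{Global convergence}\label{s4}

In this section the parameters follow a schedule that does not depend on $f$.

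\begin{assumption}\label{A2}
We have $\sigma_k\to0$, $\lambda_k=N_k^{-1/2}$, and $N_k\sigma_k^j\to\infty$ for every $j\ge0$. An example is $\sigma_k=1/k$ and $N_k=2^k$.
\end{assumption}

We first show that descent fields survive averaging. The obvious estimate would multiply the oscillation of the field by the size of the subgradients, and the latter is unbounded.

\begin{lemma}\label{lem:comm}
Let $\varphi$ be continuous on a ball $B(\eta,4\sigma)\subset\R^n$. Let $X$ be a descent field of rate $a$ for $\varphi$ on this ball, with $\|X(y)-X(y')\|\le\Lambda\|y-y'\|^\beta$ and $\beta\in(0,1]$. Assume one of the following:
\begin{itemize}
\item[(i)] $\beta=1$, and $|\varphi(y)-\varphi(y')|\le\omega$ whenever $\|y-y'\|\le\sigma$;
\item[(ii)] $|\varphi(y)-\varphi(y')|\le L\|y-y'\|^\alpha$ with $\alpha\in(0,1]$, $\theta:=\alpha+\beta-1>0$, and $\omega=L\sigma^\alpha$.
\end{itemize}
Then
\[
\ip{\nabla\varphi^\sigma(\eta)}{X^\sigma(\eta)}\le-a+C_0\,n\Lambda\sigma^{\beta-1}\omega,
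\]
where $C_0=13$ in case (i) and $C_0=60/(1-2^{-\theta})$ in case (ii).
\end{lemma}

\begin{proof}
Take $\eta=0$.

\textbf{Step 1.} We first prove the bound for a function $\varphi$ on $B(0,2\sigma)$ that satisfies (i) or (ii), is Lipschitz, and has $\ip{\nabla\varphi}X\le-a$ almost everywhere. Put $Y=X-X^\sigma(0)$, so that $\|Y\|\le3\Lambda\sigma^\beta$ on $B(0,2\sigma)$. Then
\[
\ip{\nabla\varphi^\sigma(0)}{X^\sigma(0)}=\int\kappa_\sigma\ip{\nabla\varphi}X-I\le-a+|I|,\qquad I:=\int\kappa_\sigma\ip{\nabla\varphi}Y .
\]
In case (i) we have $|\dv Y|\le n\Lambda$. Integration by parts and \eqref{fisher} give
\begin{equation}\label{parts}
|I|=\Big|\int(\varphi-\varphi(0))\dv(\kappa_\sigma Y)\Big|\le\omega(n\Lambda+12n\Lambda).
\end{equation}

In case (ii), put $s_j=2^{-j}\sigma$, $\varphi_j=\varphi^{s_j}$ and $Y_j=Y^{s_j}$. On $B(0,\sigma)$ we have $\|Y_j\|\le3\Lambda\sigma^\beta$ and, by \eqref{fisher} and $\int\nabla\kappa=0$,
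\[
|\varphi_j-\varphi|\le Ls_j^\alpha,\quad\|\nabla\varphi_j\|\le4nLs_j^{\alpha-1},\quad\|Y_j-Y\|\le\Lambda s_j^\beta,\quad|\dv Y_j|\le4n\Lambda s_j^{\beta-1}.
\]
Let $I_j=\int\kappa_\sigma\ip{\nabla\varphi_j}{Y_j}$. Then $|I_0|\le12nL\Lambda\sigma^\theta$. Moreover $I_j\to I$, since $\nabla\varphi_j\to\nabla\varphi$ in $L^1$ and $Y_j\to Y$ uniformly. Integration by parts gives
\[
I_{j+1}-I_j=\int\kappa_\sigma\ip{\nabla\varphi_j}{Y_{j+1}-Y_j}-\int(\varphi_{j+1}-\varphi_j)\dv(\kappa_\sigma Y_{j+1}).
\]
The first integral is at most $8nL\Lambda s_j^\theta$ in modulus. The second is at most
\[
2Ls_j^\alpha\big(4n\Lambda s_{j+1}^{\beta-1}+12n\Lambda\sigma^{\beta-1}\big)\le40nL\Lambda s_j^\theta .
\]
As $\theta>0$, summation over $j$ yields $|I|\le C_0nL\Lambda\sigma^\theta$. The Lipschitz constant of $\varphi$ appears in neither bound.

\textbf{Step 2.} For general $\varphi$ and $\|y\|\le2\sigma$, define
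\[
\varphi_K(y)=\min_{\|v\|\le\sigma}\{\varphi(y+v)+K\|v\|\}.
\]
As a minimum of translates of $\varphi$ plus constants, $\varphi_K$ inherits (i) or (ii). Any minimizer $v$ satisfies
\begin{equation}\label{minimizer}
K\|v\|\le\varphi(y)-\varphi(y+v).
\end{equation}
Hence $v\to0$ and $\varphi_K\to\varphi$ uniformly in $y$ as $K\to\infty$. For large $K$ we have $\|v\|\le\sigma/2$. Then $v+y-y'$ is admissible at $y'$ whenever $\|y-y'\|\le\sigma/2$, which shows that $\varphi_K$ is $K$-Lipschitz.

We have $\varphi(y'+v)+K\|v\|\ge\varphi_K(y')$, with equality at $y'=y$. So $\nabla\varphi_K(y)\in\hat\partial\varphi(y+v)$ wherever the gradient exists, and therefore
\[
\ip{\nabla\varphi_K(y)}{X(y)}\le-a+\Lambda K\|v\|^\beta .
\]
If $v\neq0$, then \eqref{minimizer} gives $K\|v\|^\beta\le|\varphi(y)-\varphi(y+v)|\,\|v\|^{\beta-1}$. This tends to zero uniformly, by uniform continuity in case (i) and because $\theta>0$ in case (ii). Step~1 thus applies to $\varphi_K$ with $a-o(1)$ in place of $a$. Since $\nabla\varphi_K^\sigma(0)\to\nabla\varphi^\sigma(0)$, the lemma follows.
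\end{proof}

Following the idea of mollifier subgradients \cite{ENW}, let $Z$ be the set of $\bar x\in\M$ for which there are $x_j\to\bar x$, $\eta_j\in T_{x_j}\M$ and $s_j>0$ with
\[
\|\eta_j\|\to0,\qquad s_j\to0,\qquad\|\nabla\hat f_{x_j}^{s_j}(\eta_j)\|\to0 .
\]
This set depends only on $f$, $R$ and the metric. We shall use the following consequence of the inverse function theorem. For $x$ in a small neighborhood of a given point, the maps $R_x$ are diffeomorphisms on balls of a common radius, with images in a fixed compact set and with uniform bounds on their first two derivatives and those of their inverses.

\begin{lemma}\label{lem:Z}
Under Assumptions~\ref{A1} and~\ref{A2}, almost surely every cluster point of $\{x_k\}$ belongs to $Z$.
\end{lemma}

\begin{proof}
Let $\bar x\notin Z$. There are an open neighborhood $V$ of $\bar x$ and numbers $a>0$ and $\ell_0\in(0,r]$ such that
\[
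\|\nabla\hat f_x^\sigma(\eta)\|\ge a\qquad\text{for }x\in V,\ \|\eta\|\le\ell_0,\ 0<\sigma\le\ell_0 .
\]
After shrinking $V$ and $\ell_0$, the above properties of $R_x$ hold on $B(0_x,3\ell_0)$. On these balls the functions $\hat f_x$, $x\in V$, are bounded in modulus by some $M>0$ and have a common modulus of continuity $\omega(\cdot)$. Below, $C$ is independent of $x\in V$ and $k$.

Consider a cycle with $x_k\in V$ and $k$ large, and let $F=\hat f_{x_k}^{\sigma_k}$. Since $\nabla\kappa$ is Lipschitz, the field $X=-\nabla F/\|\nabla F\|$ is $C\sigma_k^{-2}$-Lipschitz on $\{\|\eta\|\le\ell_0\}$. It satisfies $\ip{\nabla F}X\le-a$.

For rule \eqref{S} we may assume $q\le2$, and a change of variables gives $\E\|\hat g\|^q\le C\sigma_k^{-n}$. For rule \eqref{V} take $q=2$; then \eqref{fisher} gives $\E\|\hat g\|^2\le C\sigma_k^{-2}$. Since $\min\{2t,\lambda t^2\}\le2\lambda^{q-1}t^q$, in both cases we may take $\Psi=C\lambda_k^{q-1}\sigma_k^{-n-2}$.

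Apply Lemma~\ref{lem:cycle} with $m=\lfloor\ell_0N_k/r\rfloor$. By Assumption~\ref{A2}, we have $\ell\to\ell_0$, $\Psi\to0$ and $\omega(\sigma_k)\to0$, and the middle term of \eqref{descent} is $O(N_k^{-1/2}\sigma_k^{-2})\to0$. So there is a deterministic $k_0$ such that, if $k\ge k_0$ and $x_k\in V$, the variable $f(x_k)-\hat f_{x_k}(\eta_m)$ has conditional mean at least $b:=\sqrt\rho\,a\ell_0/2$. This variable is at most $2M$, and at most $f(x_k)-f(x_{k+1})$. With $\mathcal F_k$ the history before cycle $k$, it follows that
\[
\mathbb P\big(f(x_k)-f(x_{k+1})\ge b/2\ \big|\ \mathcal F_k\big)\ge\frac b{4M}\qquad\text{on }\{x_k\in V\},\ k\ge k_0 .
\]

By the conditional Borel--Cantelli lemma, infinitely many visits to $V$ would almost surely produce infinitely many decreases of size $b/2$. As $f(x_k)$ is nonincreasing and $f\ge-M$ on $V$, this is impossible. Hence $V$ is almost surely visited finitely often. Countably many such sets $V$ cover $\M\setminus Z$.
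\end{proof}

We can now prove the main convergence result.

\begin{theorem}\label{thm:main}
Let $\M$ be any Riemannian manifold and $R$ any retraction, and let Assumptions~\ref{A1} and~\ref{A2} hold. Almost surely, every cluster point $\bar x$ of the sequence $\{x_k\}$ generated by Algorithm~\ref{alg} has the following properties.
\begin{itemize}
\item[(i)] The point $\bar x$ is stationary of order $1$. In particular, $0_{\bar x}\in\partial f(\bar x)$ if $f$ is Lipschitz near $\bar x$ or directionally Lipschitz at $\bar x$.
\item[(ii)] If $f$ is $\alpha$-H\"older near $\bar x$ for some $\alpha\in(0,1]$, then $\bar x$ is stationary of every order $\beta\in(1-\alpha,1]$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:Z} it suffices to consider $\bar x\in Z$. Suppose that $X$ is a $\beta$-H\"older descent field of rate $a$ near $\bar x$, where $\beta=1$ in case (i). For $x$ near $\bar x$ define
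\[
X_x(\eta)=\D R_x(\eta)^{-1}X(R_x(\eta)).
\]
On balls of a common radius we have $\hat\partial\hat f_x(\eta)=\D R_x(\eta)^*\hat\partial f(R_x(\eta))$. Hence $X_x$ is a descent field of rate $a$ for $\hat f_x$ there. These fields are uniformly bounded and uniformly $\beta$-H\"older. The functions $\hat f_x$ have a common modulus of continuity, and in case (ii) they are uniformly $\alpha$-H\"older.

The error term in Lemma~\ref{lem:comm} therefore tends to zero uniformly as $\sigma\downarrow0$. Thus $\ip{\nabla\hat f_x^\sigma(\eta)}{X_x^\sigma(\eta)}\le-a/2$ for all $x$ near $\bar x$ and all small $\|\eta\|$ and $\sigma$. This bounds $\|\nabla\hat f_x^\sigma(\eta)\|$ away from zero, contradicting $\bar x\in Z$. The statement on $\partial f(\bar x)$ is Lemma~\ref{lem:stat}(ii).
\end{proof}

\begin{remark}
If $f$ is locally H\"older, in particular under the hypotheses of \cite{TXHJ}, a deterministic variant reaches the same conclusion on every run. Take $\xi_i=\eta_i$, and let $\hat g_i$ be a Riemann sum of mesh $1/N_k$ for
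\[
\nabla F(\eta_i)=-\sigma_k^{-1}\int\hat f_{x_k}(\eta_i+\sigma_kz)\nabla\kappa(z)\,dz .
\]
In the setting of Lemma~\ref{lem:Z}, with local exponent $\alpha$, the vector $\hat g_i$ differs from $\nabla F$ on $[\eta_i,\eta_{i+1}]$ by at most $e_k=O(N_k^{-\alpha}\sigma_k^{-2})\to0$. Then \eqref{regret} gives \eqref{descent} without the expectation, with $\Psi=O(\lambda_k\sigma_k^{-2})$ and an additional error $2\ell e_k$. Every late visit to $V$ thus decreases $f$ by a fixed amount. The cost of this variant is exponential in $n$. For deterministic methods this cannot be avoided, even for Goldstein stationarity of Lipschitz functions \cite{K2}.
\end{remark}

In Example~\ref{ex}, the points accepted by the classical test take a continuum of values. We finish the section by showing that this cannot happen for our method on any continuous subanalytic function. Gradient limits of definable families are studied in a similar spirit in \cite{Sch}.

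Parameter integrals of globally subanalytic functions are sums of products of such functions and their logarithms \cite{CM}. They are therefore definable in the o-minimal structure $\R_{\rm an,exp}$. We use definable choice, the monotonicity theorem and $C^1$ cell decomposition in this structure \cite{vdDM}.

\begin{theorem}\label{thm:sard}
Let $\M$, its metric and $R$ be real analytic, and let $f$ be continuous and subanalytic. Then $f(Z\cap\mathcal K)$ is finite for every compact $\mathcal K\subset\M$. In particular, if Assumptions~\ref{A1} and~\ref{A2} hold and $\mathcal K=\{f\le f(x_1)\}$ is compact, then $f(x_k)$ converges almost surely to an element of this finite set.
\end{theorem}

\begin{proof}
The first claim is local. Take an analytic chart, an analytic orthonormal frame, and small closed coordinate balls $Q'\subset\operatorname{int}Q$. For small $r_0>0$ put $F(x,\eta,\sigma)=\hat f_x^\sigma(\eta)$, where $x\in Q$, $\|\eta\|\le r_0$ and $0<\sigma\le r_0$. This function is definable. Let $\omega(\cdot)$ be a modulus of continuity of $(x,\eta)\mapsto\hat f_x(\eta)$ for $x\in Q$ and $\|\eta\|\le2r_0$.

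The substitution $y=R_x(\eta+\sigma z)$ writes $F$ as the integral of $f$ against a kernel that is $C^1$ in $(x,\eta)$. So for fixed $\sigma$ the function $F$ is $C^1$, and uniform approximation of $f$ approximates $F$ in $C^1$. We claim that
\begin{equation}\label{Fx}
\|\nabla_xF\|\le C\big(\|\nabla_\eta F\|+\omega(\sigma)\big),
\end{equation}
with $C$ independent of $f$ and $\sigma$. If $f$ is smooth, then $\partial_{x_l}\hat f_x=\ip{\nabla\hat f_x}{W_l}$ for the smooth field $W_l=(\D R_x)^{-1}\partial_{x_l}R_x$. Average this identity and split $W_l$ into $W_l(\eta)$ and a remainder. The first part gives $\ip{\nabla_\eta F}{W_l(\eta)}$, and the second is $O(\omega(\sigma))$ as in \eqref{parts}. This proves \eqref{Fx} for smooth $f$, and the general case follows by approximation.

For $\bar x\in Q'$ define
\[
e(\bar x,\sigma)=\min_{x\in Q,\ \|\eta\|\le r_0}\big\{\|x-\bar x\|+\|\eta\|+\|\nabla_\eta F(x,\eta,\sigma)\|\big\}.
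\]
Then $\bar x\in Z$ exactly when $\liminf_{\sigma\downarrow0}e(\bar x,\sigma)=0$. Hence $Z\cap Q'$ is definable. By the monotonicity theorem, the lower limit is a limit.

Suppose that $f(Z\cap Q')$ is infinite. Being definable, it contains a bounded open interval $J$. Choose definably points $\gamma(t)\in Z\cap Q'$ with $f(\gamma(t))=t$ for $t\in J$, and minimizers $c_\sigma(t)=(x,\eta)$ for $e(\gamma(t),\sigma)$. Put $J_{\sigma,\epsilon}=\{t\in J:e(\gamma(t),\sigma)\le\epsilon\}$. By cell decomposition there is an integer $m$, independent of $\sigma$ and $\epsilon$, such that $J_{\sigma,\epsilon}$ is a union of at most $m$ points and open intervals, and on each of these intervals $c_\sigma$ is $C^1$ with monotone coordinates.

Fix $\epsilon>0$. The measure of $J_{\sigma,\epsilon}$ tends to $|J|$ as $\sigma\downarrow0$. So for small $\sigma$, one of the intervals contains points $t_1<t_2$ with $t_2-t_1\ge|J|/(2m)$. The length of $c_\sigma$ on $[t_1,t_2]$ is bounded by a constant, since its coordinates are bounded and monotone. By \eqref{Fx}, the function $F(c_\sigma(t),\sigma)$ varies there by at most $C'(\epsilon+\omega(\sigma))$. It also differs from $t$ by at most $\omega(\epsilon)+\omega(\sigma)$. Thus
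\[
|J|/(2m)\le C'(\epsilon+\omega(\sigma))+2\omega(\epsilon)+2\omega(\sigma).
\]
Letting $\sigma\downarrow0$ and then $\epsilon\downarrow0$ gives a contradiction. The last claim follows from Lemma~\ref{lem:Z} and the monotonicity of $f(x_k)$.
\end{proof}

\section{Oracle complexity and the threshold $\alpha+\beta=1$}\label{s5}

We now give a quantitative form of Definition~\ref{def:stat}. On $\R^n$ we take $R_x(\eta)=x+\eta$.

\begin{definition}\label{def:approx}
A point $x$ is \emph{$(\delta,\varepsilon)$-stationary of order $\beta$} if $\hat f_x$ has no descent field $X$ of rate $\varepsilon$ on $B(0_x,\delta)$ such that
\[
\|X(\eta)\|\le1,\qquad\|X(\eta)-X(\eta')\|\le(\|\eta-\eta'\|/\delta)^\beta .
\]
\end{definition}

\begin{remark}\label{rem:gold}
For Lipschitz $f$ on $\R^n$, this property implies $(\delta,\varepsilon)$-Goldstein stationarity. Indeed, if the shortest convex combination $g$ of subgradients taken within distance $\delta$ has norm greater than $\varepsilon$, then $-g/\|g\|$ is a constant descent field of rate $\varepsilon$.

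The converse fails. Let $f(u,v)=au+|v-u^2|$ with $0<a<\delta\le1/2$. The vectors $(0,\pm1)$ are gradients at points of $B(0,\delta)$ with $u=\pm a/2$, so the origin is $(\delta,0)$-Goldstein stationary. The field $-(1,2u)/2$ shows that it is not $(\delta,a/2)$-stationary of order $1$.
\end{remark}

\begin{theorem}\label{thm:upper}
Let $\alpha,\beta\in(0,1]$ with $\alpha+\beta>1$, let $\delta,\varepsilon>0$, and let Assumption~\ref{A1} hold. Suppose that $f(x_1)-\inf f\le\Delta$, and that $\hat f_x$ is $\alpha$-H\"older with constant $L$ on $B(0_x,\delta)$ whenever $f(x)\le f(x_1)$. Assume $\delta\varepsilon\le\Delta$ and $A:=L\delta^{\alpha-1}/\varepsilon\ge1$.

For suitable constant parameters and $K=\lceil32\Delta/(\sqrt\rho\,\delta\varepsilon)\rceil$, a center drawn uniformly from $x_1,\dots,x_K$ is $(\delta,\varepsilon)$-stationary of order $\beta$ outside an event of probability at most $1/4$. The number of oracle calls is bounded as follows, where $C$ depends only on $\alpha$, $\beta$, $\rho$ and $\Gamma$.
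\begin{itemize}
\item[(i)] With rule \eqref{V}, it is at most
\[
C\,n\,\frac{\Delta}{\delta\varepsilon}\,(nA)^{\frac{1+\beta}{\alpha+\beta-1}} .
\]
The leading factor $n$ can be dropped if $\beta=1$.
\item[(ii)] Let $\alpha=\beta=1$, and let the maps $R_x$ be local diffeomorphisms on the above balls. With rule \eqref{S}, it is at most $C\Delta L^2/(\delta\varepsilon^3)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\theta$ and $C_0$ be as in Lemma~\ref{lem:comm}(ii), and set
\[
r=\frac\delta2,\qquad s=\Big(\frac{\sqrt\rho}{4C_0nA}\Big)^{1/\theta},\qquad\sigma=s\delta .
\]
Since $\theta\le\alpha\le1$ and $C_0\ge60$, we have $s\le1/8$ and
\[
\omega:=L\sigma^\alpha=A\delta\varepsilon s^\alpha\le\frac{\sqrt\rho\,\delta\varepsilon}{32},\qquad
C_0n\delta^{-\beta}\sigma^{\beta-1}\omega=C_0nA\varepsilon s^\theta\le\frac\varepsilon4 .
\]
Put $G=4n\omega/\sigma$ in case (i) and $G=L$ in case (ii). Then $\E\|\hat g\|^2\le G^2$. Put $P=1$ if $\beta=1$ and $P=4ns^{\beta-1}$ otherwise, and choose
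\[
\lambda=\frac{\sqrt\rho\,\varepsilon}{4G^2},\qquad N=\Big\lceil\frac{16(1+4\Gamma+2P)G^2}{\rho\varepsilon^2}\Big\rceil .
\]

Suppose that $x_k$ is not $(\delta,\varepsilon)$-stationary of order $\beta$, and let $X$ be a field as in Definition~\ref{def:approx}. On $\{\|\eta\|\le r\}$, Lemma~\ref{lem:comm} gives $\ip{\nabla\hat f_{x_k}^\sigma}{X^\sigma}\le-3\varepsilon/4$. There $\|X^\sigma\|\le1$, and $X^\sigma$ is $(P/\delta)$-Lipschitz; for $\beta<1$ this follows from \eqref{fisher}. Apply Lemma~\ref{lem:cycle} to $X^\sigma$, with $m=N$ and $\Psi=\lambda G^2$. We obtain
\[
D_k:=\E[f(x_k)-f(x_{k+1})\mid\mathcal F_k]\ge\sqrt\rho\,\delta\varepsilon\Big(\frac14-\frac1{16}-\frac1{16}\Big)=\frac{\sqrt\rho\,\delta\varepsilon}8 .
\]
In every cycle $D_k\ge0$, and $\sum_k\E D_k\le\Delta$. By Markov's inequality, a uniformly drawn index $k\le K$ has $D_k\ge\sqrt\rho\,\delta\varepsilon/8$ with probability at most $1/4$.

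The number of calls is $O(KN)$. In case (ii), $N=O(L^2/\varepsilon^2)$. In case (i), $G=4nA\varepsilon s^{\alpha-1}$, so $N=O\big(P(nA)^2s^{2\alpha-2}\big)$. The stated bound follows from the identity $2+(2-2\alpha+1-\beta)/\theta=(1+\beta)/\theta$.
\end{proof}

By Remark~\ref{rem:gold}, part (ii) strengthens the exact-oracle Goldstein guarantees of \cite{ZLJSJ,DDLPY,CMO} without changing their order, which is that of the lower bound in \cite[Thm.~3.1]{K1}.

The exponent in (i) blows up as $\alpha+\beta\downarrow1$. The last theorem shows that polynomial complexity indeed ends there. Its proof hides a random descent cone, as Kornowski and Shamir \cite{KS} did to show that one cannot efficiently get near a point with a small subgradient of a Lipschitz function. Their result can be viewed as the case $\alpha=1$, $\beta=0$. Below, the oracle returns the function value, together with the gradient if it exists and zero otherwise.

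\begin{theorem}\label{thm:lower}
Let $\alpha,\beta>0$ with $\alpha+\beta\le1$. There are $L,\Delta,\varepsilon>0$, depending only on $\alpha$, with the following property. For every $n\ge2$ and every randomized algorithm making $T$ oracle calls, there is $f:\R^n\to\R$ with
\[
f(0)-\inf f\le\Delta,\qquad|f(y)-f(y')|\le L\|y-y'\|^\alpha\quad\text{for }\|y-y'\|\le2,
\]
such that the output is $(1,\varepsilon)$-stationary of order $\beta$ with probability at most $(T+1)e^{-n/8}$.
\end{theorem}

\begin{proof}
Fix a unit vector $v$. For $y\ne0$ write $s=\|y\|$, $u=y/s$ and $t=\ip vu$. Let
\[
\chi(t)=1-16(t-\tfrac12)_+^2,\qquad\psi(s)=s^\alpha+s,\qquad b(s)=\min\{s,1\}^{1-\alpha},
\]
and define
\[
f_v(y)=\psi(s)\chi(t),\qquad X(y)=b(s)\big(v-tu-\chi(t)u\big),\qquad f_v(0)=0,\quad X(0)=0 .
\]

We first check the H\"older bounds. Let $\Theta$ be bounded by $M$ and $M$-Lipschitz on the unit sphere, and let $\gamma\in(0,1]$. For two points with $\|y\|\ge\|y'\|>0$ we have $\|u-u'\|\le\min\{2,\|y-y'\|/\|y'\|\}$, and hence $\|y'\|^\gamma\|u-u'\|\le2\|y-y'\|^\gamma$. It follows that $s^\gamma\Theta(u)$ and $\min\{s,1\}^\gamma\Theta(u)$ are $\gamma$-H\"older with constant $3M$. So $f_v$ satisfies the required H\"older bound with an absolute constant $L$. Likewise, $X$ is bounded and $(1-\alpha)$-H\"older. Since $\beta\le1-\alpha$, there is an absolute $C_1$ such that $X/C_1$ is bounded by $1$ and is $\beta$-H\"older with constant $1$.

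Next, $X$ is a descent field for $f_v$ on all of $\R^n$. For $y\ne0$,
\[
\nabla f_v(y)=\psi'(s)\chi(t)u+\frac{\psi(s)}s\chi'(t)(v-tu).
\]
Using $b(s)\psi'(s)\ge\alpha$, $b(s)\psi(s)/s\ge1$ and $\chi'\le0$, we get
\[
\ip{\nabla f_v(y)}{X(y)}\le-\alpha\big(\chi(t)^2+|\chi'(t)|(1-t^2)\big).
\]
The bracket is continuous on $[-1,1]$. It is positive there, since the only zero of $\chi$ is $3/4$ and $\chi'(3/4)\ne0$. Let $c_1>0$ be its minimum. At the origin $\hat\partial f_v(0)$ is empty, because $f_v(sv)/s\to-\infty$ as $s\downarrow0$. Thus $X/C_1$ is a descent field of rate $\varepsilon:=\alpha c_1/C_1$.

Put $\Delta=L+1$ and $f=\max\{f_v,-\Delta\}$, and let $\mathcal C_v=\{y\neq0:\ip vy\ge\|y\|/2\}$. If $x\notin\mathcal C_v$, then $f_v(x)\ge0$, so $f=f_v$ on $B(x,1)$. Hence no such $x$ is $(1,\varepsilon)$-stationary of order $\beta$. Moreover, at every such $x$, including the origin, the oracle gives the same answer for $f$ as for $\psi(\|\cdot\|)$.

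Fix the random seed and run the algorithm on $\psi(\|\cdot\|)$. Its $T$ queries and its output do not depend on $v$. If $v$ is uniform on the sphere, each of them lies in $\mathcal C_v$ with probability at most $e^{-n/8}$, by the bound on spherical caps \cite[Lem.~2.2]{Ba}. If none does, the run on $f$ is identical and its output is not stationary. Averaging over the seed shows that, for some $v$, the probability of success is at most $(T+1)e^{-n/8}$.
\end{proof}

\section{Conclusions}\label{s6}

We have extended the global convergence theory of restricted memory Riemannian bundle methods from semismooth Lipschitz functions to all continuous functions, with limited-memory operators allowed. The stationarity condition is intrinsic and reduces to Clarke's in the Lipschitz case. For $\alpha$-H\"older functions and $\beta$-H\"older fields, it can be reached at polynomial cost exactly when $\alpha+\beta>1$.

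The results concern Algorithm~\ref{alg}, not the unmodified algorithms of \cite{TXHJ}. Where $f$ is not directionally Lipschitz, our condition can be weaker than Clarke's. The analysis permits quasi-Newton scaling but does not show that it speeds up the method, and no numerical experiments were carried out. We do not know whether the exponent in Theorem~\ref{thm:upper}(i) is optimal.

\end{document}
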